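\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\de{{\rm d}}
\def\tr{{\rm tr}}
\def\supp{{\rm supp}\,}

\title{Adaptive LASSO-type estimation for ergodic diffusions: the oracle property with optimal error probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The adaptive LASSO of De Gregorio and Iacus selects the true model of a discretely observed ergodic diffusion with probability tending to one, and later work bounds the failure probability by powers of the sample size. We construct adaptive weights that keep the oracle limit law and make the selection errors exponentially small, at speeds that no estimator can improve. Let $n$ be the sample size, $\Delta$ the step and $T=n\Delta$. For the drift, the speed of false inclusion can be any $o(T)$, and false exclusion has the exact Stein exponent. For the diffusion coefficient, the optimal speed is $n\Delta^{m/(m+1)}$, where $m\geq1$ is the order of contact between the true diffusion matrix and those of the wrong submodels. We also find the trade-off between the two kinds of error. For transversal contact the optimal product of their exponents is asymptotic to $\Lambda^2nT/8$, with an explicit constant $\Lambda$.
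\end{abstract}

\section{Introduction}

The LASSO (Tibshirani, 1996) estimates and selects parameters in one convex minimization. With coordinate-dependent weights (Zou, 2006) it has the oracle property of Fan and Li (2001): it finds the null coefficients with probability tending to one, and estimates the others as efficiently as if the model were known. De Gregorio and Iacus (2010) proved this for discretely observed ergodic diffusions, using the least squares approximation of Wang and Leng (2007). Their theorem does not say how often the selection fails.

To our knowledge, the best bounds for this model are polynomial. Suzuki and Yoshida (2018, Theorem 4) bound the probability of false inclusion by an arbitrary power of the estimation rate, for penalized least squares approximations. Kinoshita and Yoshida (2019, Section 6) obtain polynomial bounds for both kinds of error for penalized quasi-likelihoods; see also Masuda and Shimizu (2017). Other extensions concern the penalty (De Gregorio {\it et al.}, 2024) or the dimension. In particular, Marushkevych {\it et al.} (2025) use exponential concentration to recover the support of a high-dimensional linear drift, from a continuous record with known diffusion coefficient. These works do not determine how small the errors can be.

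Here we answer that question in fixed dimension, for nonlinear multidimensional models with unknown drift and diffusion parameters. We keep the objective function of De Gregorio and Iacus, up to an asymptotically negligible perturbation, and change the weights. The resulting estimator has the oracle limit law, and its error probabilities match lower bounds valid for all estimators.

The drift behaves as the theory of order estimation suggests. The diffusion coefficient does not. Its parameters are estimated at rate $\sqrt n$, but if a wrong diffusion matrix agrees with the true one at a single point, selection errors of size $e^{-cn}$ are impossible. The following heuristic explains why. A path stays within distance $r$ of that point with probability about $e^{-T/r^2}$. If the two matrices differ there by $O(r^m)$, such a path carries information of order $nr^{2m}$. The two quantities balance at $n\Delta^{m/(m+1)}$, which lies strictly between $T$ and $n$.

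Several ingredients are borrowed. Error exponents for tests go back to Chernoff (1952) and Hoeffding (1965); see Vajda (1990) for their link with Hellinger integrals in general experiments. Stein's lemma is the standard tool for lower bounds in order estimation (Merhav, 1989; Boucheron and Gassiat, 2006; Chambaz, 2006), and we use it in the same way for the drift. Combining pairwise tests of a common level is in the spirit of Levitan and Merhav (2002). Random linear perturbations of an objective function appear in Chaudhuri {\it et al.} (2011) and Tian and Taylor (2018). The rescaling around a contact point is that of semiclassical analysis (Simon, 1983).

The sharper conclusions have a price. We assume a dissipative drift and a bounded diffusion matrix, which is more than the ergodicity and moment conditions of De Gregorio and Iacus. Our weights are also harder to compute than Zou's, since those attaining the exact constants involve extreme quantiles. We give a second choice, free of quantiles, that attains the optimal speeds of the total errors.

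Section \ref{sec1} sets up the model and the estimator, and Section \ref{sec2} states the results. Two examples are worked out in Section \ref{sec3}. All proofs are in Section \ref{sec4}.

\section{The LASSO problem and the choice of weights}\label{sec1}

Consider the $d$-dimensional diffusion
\begin{equation}
\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t,\qquad \theta=(\alpha,\beta)\in\Theta=\Theta_p\times\Theta_q,
\end{equation}
where $\Theta_p\subset\mathbb R^p$ and $\Theta_q\subset\mathbb R^q$ are compact and $W$ is a $d$-dimensional Brownian motion. Put $\Sigma=\sigma\sigma^\top$ and let $\theta_0=(\alpha_0,\beta_0)$ be the true value. We observe $X$ at $t_i=i\Delta$, $0\le i\le n$, where
$$\Delta=\Delta_n\to0,\qquad T=n\Delta,\qquad T/\log n\to\infty .$$
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and product, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that may change from line to line. The following conditions are in force throughout, with constants uniform on $\Theta$.
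\begin{itemize}
\item[$\mathcal A_1.$] $b$ and $\sigma$ are Lipschitz in $x$ with constant $C$, and Lipschitz in the parameter with constant $C(1+|x|)$.
\item[$\mathcal A_2.$] $cI\le\Sigma(\beta,x)\le CI$.
\item[$\mathcal A_3.$] $\langle x,b(\alpha,x)\rangle\le C-c|x|^2$.
\item[$\mathcal A_4.$] Under $P_\theta$, $X_0$ has a positive continuous density $\nu_\theta$, and $E_\theta e^{c|X_0|^2}\le C$.
\item[$\mathcal A_5.$] The maps $\alpha\mapsto b(\alpha,\cdot)$ and $\beta\mapsto\Sigma(\beta,\cdot)$ are injective.
\end{itemize}
Under $\mathcal A_1$--$\mathcal A_3$ the process is ergodic, and its unique invariant law $\mu_\theta$ has full support (Khasminskii, 2012, Chapter 4). A stationary start satisfies $\mathcal A_4$.

Let $\mathbb H_n$ be a contrast with minimizer $\tilde\theta_n\in\Theta$ and Hessian $\ddot{\mathbb H}_n$. Let $\varphi(n)={\rm diag}(T^{-1}I_p,n^{-1}I_q)$ and let $\mathcal I$ be the Fisher information at $\theta_0$. For the limit law, and only for it, we use the conditions of De Gregorio and Iacus:
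\begin{itemize}
\item[$\mathcal B_1.$] $\varphi(n)^{1/2}\ddot{\mathbb H}_n(\tilde\theta_n)\varphi(n)^{1/2}\stackrel{p}{\to}\mathcal I$, and $\mathcal I$ is positive definite;
\item[$\mathcal B_2.$] $\varphi(n)^{-1/2}(\tilde\theta_n-\theta_0)\stackrel{d}{\to}N(0,\mathcal I^{-1})$.
\end{itemize}
For smooth coefficients, quasi-likelihoods satisfying them are given by Kessler (1997) and Yoshida (2011).

Let $G_n$ be $\ddot{\mathbb H}_n(\tilde\theta_n)$ with its eigenvalues projected onto $[1,n^2]$. Let $\xi$ be uniform on $[-1,1]^{p+q}$ and independent of $X$. The estimator $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ minimizes over $\mathbb R^{p+q}$ the strictly convex function
\begin{equation}\label{obj}
\mathcal F(\theta)=(\theta-\tilde\theta_n)^\top G_n(\theta-\tilde\theta_n)-\xi^\top\theta+\sum_{j=1}^p\lambda_{n,j}|\alpha_j|+\sum_{k=1}^q\gamma_{n,k}|\beta_k| .
\end{equation}
The term $\xi^\top\theta$ only prevents a coordinate with a tiny weight from vanishing by accident.

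The weights are built from truncated approximations to the log-likelihood ratio of $\theta'$ against $\theta$. Define the following functions of $x$:
\begin{gather*}
\bar b=\tfrac12\{b(\alpha,\cdot)+b(\alpha',\cdot)\},\qquad\bar\Sigma=\tfrac12\{\Sigma(\beta,\cdot)+\Sigma(\beta',\cdot)\},\\
f=\bar\Sigma^{-1/2}\{b(\alpha',\cdot)-b(\alpha,\cdot)\},\qquad F=\tfrac12\bar\Sigma^{-1/2}\{\Sigma(\beta',\cdot)-\Sigma(\beta,\cdot)\}\bar\Sigma^{-1/2}.
\end{gather*}
Then $\bar\Sigma^{-1/2}\Sigma(\beta,\cdot)\bar\Sigma^{-1/2}=I-F$ and $\|F\|<1$. Let $[v]_\rho$ be the projection of a vector or matrix $v$ onto the ball $\{|\cdot|\le\rho\}$. With $Y_i=X_{t_{i+1}}-X_{t_i}$, and all functions evaluated at $X_{t_i}$, set
\begin{align*}
A_n(\theta,\theta',\rho)&=\sum_{i=0}^{n-1}\big\langle[f]_\rho,\ \bar\Sigma^{-1/2}(Y_i-\Delta\bar b)\big\rangle,\\
B_n(\theta,\theta',\delta)&=\sum_{i=0}^{n-1}\big\langle[F]_\delta,\ \Delta^{-1}\bar\Sigma^{-1/2}Y_iY_i^\top\bar\Sigma^{-1/2}-I\big\rangle .
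\end{align*}
Both change sign when $\theta$ and $\theta'$ are exchanged. For $\pi=(\theta',\rho,\delta)$ in $\Pi_n=\Theta\times[0,n]\times[0,1]$, put $L_n(\theta,\pi)=A_n+B_n$ and
\begin{gather*}
Q_n(\theta,\pi;u)=\inf\big\{t:P_\theta(L_n(\theta,\pi)>t)\le n^{-7(p+q+2)}e^{-u}\big\},\\
D_n(\theta;u)=\sup_{\pi\in\Pi_n}\{L_n(\theta,\pi)-Q_n(\theta,\pi;u)\}.
\end{gather*}
A large value of $D_n(\theta;u)$ is evidence against $\theta$ at level $e^{-u}$. With $N^\alpha_j=\{\theta\in\Theta:\alpha_j=0\}$ and $N^\beta_k=\{\theta\in\Theta:\beta_k=0\}$, the weights are
\begin{equation}\label{weights}
\lambda_{n,j}=n^3\exp\Big\{-\inf_{N_j^\alpha}D_n(\cdot\,;a_n)\Big\},\qquad
\gamma_{n,k}=n^3\exp\Big\{-\inf_{N_k^\beta}D_n(\cdot\,;u_n)\Big\}.
\end{equation}
A coordinate that cannot vanish in $\Theta$ gets weight zero and is a.s.\ selected; we disregard such coordinates in the error bounds. The tuning sequences satisfy
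\begin{itemize}
\item[$\mathcal C.$] $a_n\to\infty$, \ $a_n/T\to0$, \ $u_n/T\to\infty$, \ $u_n/n\to0$.
\end{itemize}

\section{Oracle properties and their optimality}\label{sec2}

Selection can fail by keeping a null coefficient or by dropping a non-null one. The first error is governed by the tuning sequences.

\begin{theorem}\label{th1}
Under $\mathcal C$, for all large $n$ and all $\theta_0\in\Theta$,
$$P_{\theta_0}(\hat\alpha_{n,j}\ne0)\le e^{-a_n}\ \text{ if }\alpha_{0j}=0,\qquad P_{\theta_0}(\hat\beta_{n,k}\ne0)\le e^{-u_n}\ \text{ if }\beta_{0k}=0 .$$
\end{theorem}

The second error depends on the model. For the drift, let
$$K(\alpha)=\frac12\int\big|\Sigma(\beta_0,x)^{-1/2}\{b(\alpha,x)-b(\alpha_0,x)\}\big|^2\mu_{(\alpha,\beta_0)}(\de x),\qquad K_j=\inf_{\alpha_j=0}K(\alpha).$$
For the diffusion coefficient, the next condition says that no model with $\beta_k=0$ has contact of order greater than $m$ with the truth. It constrains only the differences between diffusion matrices, and the estimator does not use it.
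\begin{itemize}
\item[$\mathcal D_k(m).$] The $x$-derivatives of $\Sigma(\beta,x)$ up to order $m+1$ exist and are uniformly bounded, and
$$\inf_{\beta_k=0}\ \inf_x\ \max_{|\iota|\le m}\big|\partial_x^\iota\{\Sigma(\beta,x)-\Sigma(\beta_0,x)\}\big|>0 .$$
\end{itemize}
For $m\ge1$ define
\begin{equation}\label{speeds}
u_n^*=n\Delta^{m/(m+1)},\qquad v_n=\max\big\{n(T/u_n)^m,\ T(n/u_n)^{1/m}\big\}.
\end{equation}
Under $\mathcal C$ we have $T\ll v_n\ll n$, and $u_n=u_n^*$ gives $v_n=u_n^*$.

For $m=1$, let $F$ and $\bar\Sigma$ refer to the pair $(\beta,\beta_0)$. Let $\Lambda(\beta,x)$ be the sum of the singular values of the linear map $y\mapsto DF(x)[\bar\Sigma(x)^{1/2}y]$, from $\mathbb R^d$ to matrices, and put
$$\Lambda_k=\lim_{\epsilon\downarrow0}\ \inf\{\Lambda(\beta,x):\beta_k=0,\ |F(x)|\le\epsilon\}.$$
This is positive under $\mathcal D_k(1)$. If $d=1$ and $\sigma>0$, then $\Lambda(\beta,x)=|\partial_x\sigma(\beta,x)-\partial_x\sigma(\beta_0,x)|$ at a point where the two coefficients cross.

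\begin{theorem}\label{th2}
Assume $\mathcal C$.
\begin{itemize}
\item[(i)] If $\alpha_{0j}\ne0$, then $K_j>0$ and $P_{\theta_0}(\hat\alpha_{n,j}=0)\le e^{-(K_j-o(1))T}$.
\item[(ii)] If $\beta_{0k}\ne0$, then $P_{\theta_0}(\hat\beta_{n,k}=0)\le e^{-cT}$ for large $n$. The bound improves to $e^{-cn}$ under $\mathcal D_k(0)$, and to $e^{-cv_n}$ under $\mathcal D_k(m)$, $m\ge1$.
\item[(iii)] If $\mathcal D_k(1)$ holds and $\Lambda_k<\infty$, then
$$P_{\theta_0}(\hat\beta_{n,k}=0)\le\exp\Big\{-(1-o(1))\frac{\Lambda_k^2\,nT}{8u_n}\Big\}.$$
\end{itemize}
\end{theorem}

These bounds cost nothing in efficiency. Let $\mathcal S=\supp\theta_0$.

\begin{theorem}[Oracle property]\label{th3}
Under $\mathcal B_1$, $\mathcal B_2$ and $\mathcal C$, we have $P_{\theta_0}(\supp\hat\theta_n=\mathcal S)\to1$ and
\begin{equation}\label{oracle}
\big[\varphi(n)^{-1/2}(\hat\theta_n-\theta_0)\big]_{\mathcal S}\stackrel{d}{\to}N\big(0,(\mathcal I_{\mathcal{SS}})^{-1}\big).
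\end{equation}
Moreover, for large $n$,
$$P_{\theta_0}(\supp\hat\alpha_n\ne\supp\alpha_0)\le pe^{-a_n}.$$
If $m\ge1$, $\mathcal D_k(m)$ holds for all $k\in\supp\beta_0$, and $u_n=u_n^*$, then
$$P_{\theta_0}(\supp\hat\beta_n\ne\supp\beta_0)\le\exp\{-c\,n\Delta^{m/(m+1)}\}.$$
\end{theorem}

The next theorem shows that no other method does better.

\begin{theorem}[Optimality]\label{th4}
Let $(\bar\alpha_n,\bar\beta_n)$ be any estimator, possibly randomized.
\begin{itemize}
\item[(i)] Suppose that $P_\theta(\supp\bar\alpha_n=\supp\alpha)\to1$ for every $\theta\in\Theta$. If $\alpha_{0j}\ne0$, then $P_{\theta_0}(\bar\alpha_{n,j}=0)\ge e^{-(K_j+o(1))T}$. If $\alpha_{0j}=0$ and $\alpha_0$ is interior to $\Theta_p$, then $P_{\theta_0}(\bar\alpha_{n,j}\ne0)\ge e^{-o(T)}$.
\item[(ii)] Let $\beta_{0k}\ne0$ and $m\ge1$. Suppose that for some $\theta_1=(\alpha_1,\beta_1)\in N_k^\beta$ and some $x_*$,
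\begin{equation}\label{contact}
|\Sigma(\beta_1,x)-\Sigma(\beta_0,x)|\le C|x-x_*|^m\quad\text{near }x_* .
\end{equation}
Then, for large $n$,
$$P_{\theta_1}(\bar\beta_{n,k}\ne0)+P_{\theta_0}(\bar\beta_{n,k}=0)\ge\exp\{-Cn\Delta^{m/(m+1)}\}.$$
If $P_{\theta_1}(\bar\beta_{n,k}\ne0)\le e^{-u_n}$ with $u_n$ as in $\mathcal C$, then $P_{\theta_0}(\bar\beta_{n,k}=0)\ge e^{-Cv_n}$.
\item[(iii)] In the last case, if also $m=1$, $\mathcal D_k(1)$ holds and $\Lambda(\beta_1,x_*)=\Lambda_k$, then
$$P_{\theta_0}(\bar\beta_{n,k}=0)\ge\exp\Big\{-(1+o(1))\frac{\Lambda_k^2\,nT}{8u_n}\Big\}.$$
\end{itemize}
\end{theorem}

The extra condition in (iii) says that the infimum defining $\Lambda_k$ is attained at a crossing point. When $\Lambda_k<\infty$, such a point exists if $\Sigma$ is periodic, or if $|F|$ is bounded away from zero outside a compact set, uniformly in $\beta$. For $m\ge2$ we determine the optimal speed but not the constant.

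The quantiles in \eqref{weights} can be avoided if one is content with optimal speeds.

\begin{proposition}\label{prop}
Assume $\mathcal C$ and $\log n+T\sqrt\Delta=o(a_n)$. Fix $\delta>0$ small enough, depending only on the constants in $\mathcal A_1$--$\mathcal A_4$. Replace \eqref{weights} by
\begin{align*}
\lambda_{n,j}&=\exp\Big\{2a_n-\frac14\inf_{\theta\in N_j^\alpha}\sup_{\theta'\in\Theta}A_n(\theta,\theta',1)\Big\},\\
\gamma_{n,k}&=\exp\Big\{2u_n-\frac14\inf_{\theta\in N_k^\beta}\sup_{\theta'\in\Theta}B_n(\theta,\theta',\delta)\Big\}.
\end{align*}
Then Theorems \ref{th1} and \ref{th3} remain true. Theorem \ref{th2}(i) holds with some $c>0$ in place of $K_j$. Theorem \ref{th2}(ii) holds, provided that $u_n\ge u_n^*$ in its last assertion.
\end{proposition}

\section{Two examples}\label{sec3}

\subsection{Contact at a fixed point}
Let
$$\de X_t=(\alpha-X_t)\de t+(1+\beta\tanh^mX_t)\de W_t,\qquad|\alpha|\le1,\quad|\beta|\le1/2 .$$
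For $\beta_0\ne0$, both $\mathcal D_1(m)$ and \eqref{contact} hold, with $x_*=0$. The best error probability for deciding whether the volatility is constant is therefore $\exp(-n\Delta^{m/(m+1)})$, up to constants in the exponent. If $\Delta=n^{-2/3}$, this speed is $n^{2/3}$ for $m=1$ and $n^{5/9}$ for $m=2$, while $T=n^{1/3}$. For $m=1$ we have $\Lambda_1=|\beta_0|$, so that
$$-\log P_{\theta_0}(\hat\beta_n=0)\sim\frac{\beta_0^2\,n^2\Delta}{8u_n}.$$
No estimator with false inclusion probability at most $e^{-u_n}$ has an asymptotically larger exponent.

\subsection{Contact created by another parameter}
Keep the same drift and take $\sigma(\beta,x)=\exp(\beta_1+\beta_2\sin x)$ on $[-2,2]^2$, with $0<|\beta_{0k}|\le1$ for $k=1,2$. The logarithm of the ratio between a submodel's coefficient and the true one is $c_1+c_2\sin x$, with $(c_1,c_2)$ bounded away from zero. Hence $\mathcal D_k(2)$ holds for both $k$. Setting the free parameter of either submodel equal to $\beta_{01}+\beta_{02}$ makes the two coefficients tangent at $\pi/2$, which is \eqref{contact} with $m=2$. The optimal speed is $n\Delta^{2/3}$.

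\section{Proofs}\label{sec4}

Throughout, $n$ is large, and $E_{\theta,x}$ refers to the process started at $x$. We begin with some standard estimates, uniform in $\theta$. Let $\Xi_h=\sup_{t\le h}|\int_0^t\sigma\,\de W|$ for $h\le1$. The exponential martingale inequality and Gronwall's lemma give
\begin{equation}\label{short}
E_{\theta,x}e^{c\,\Xi_h^2/h}\le C,\qquad\sup_{t\le h}|X_t-x|\le C\{h(1+|x|)+\Xi_h\}.
\end{equation}
For $\mathcal V(x)=e^{a|x|^2}$ with $a$ small, the generator satisfies $\mathcal L\mathcal V\le(C-c|x|^2)\mathcal V$, and hence also $\mathcal L\mathcal V\le C-\mathcal V$. By It\^o's formula,
\begin{equation}\label{lyap}
E_{\theta,x}\mathcal V(X_t)\le e^{-t}\mathcal V(x)+C,\qquad E_\theta\exp\Big(c\int_0^T|X_t|^2\de t\Big)\le e^{CT}.
\end{equation}
Put $S_n=\Delta\sum_{i<n}(1+|X_{t_i}|^2)$ and $\Omega_n=\{\max_i|X_{t_i}|\le n\}$. By \eqref{short},
$$\Delta|X_{t_i}|^2\le C\int_{t_i}^{t_{i+1}}|X_t|^2\de t+C\Delta(1+\Xi_{(i)}^2),$$
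where $\Xi_{(i)}$ is the analogue of $\Xi_\Delta$ on $[t_i,t_{i+1}]$. The Cauchy--Schwarz and Jensen inequalities then give $c_0>0$ such that
\begin{equation}\label{Sn}
E_\theta e^{\epsilon S_n}\le e^{C\epsilon T}\quad(0\le\epsilon\le c_0),\qquad P_\theta(\Omega_n^c)\le e^{-cn^2}.
\end{equation}

We shall also use the following invariance principle, a special case of Stroock and Varadhan (1979, Theorem 11.2.3).

\medskip\noindent{\bf (IP)} Let $r\to0$ and $\Delta/r^2\to0$, and consider Markov chains $\tilde X$ started at points $x_n$. Suppose that for each $R$, uniformly in $|x-x_n|\le Rr$, the increment $Y$ from $x$ satisfies
$$EY=\Delta r^{-1}(\mathsf b+o(1)),\qquad EYY^\top=\Delta(\Gamma+o(1)),\qquad E|Y|^4=O(\Delta^2).$$
Then $(\tilde X_{\lfloor tr^2/\Delta\rfloor}-x_n)/r$ converges in law, locally uniformly in $t$, to $\mathsf bt+\Gamma^{1/2}W_t$.

\subsection{Exponential estimates}

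\begin{lemma}\label{erg}
The map $\theta\mapsto\mu_\theta$ is weakly continuous. For all $R,\eta>0$ there is $c>0$ such that, for all $\theta$ and all $\phi$ with supremum norm and Lipschitz constant at most $R$,
$$P_\theta\Big(\frac1n\sum_{i<n}\phi(X_{t_i})\le\mu_\theta(\phi)-\eta\Big)\le e^{-cT}.$$
\end{lemma}

\begin{proof}
Let $\theta_l\to\theta$, $M_l\to\infty$, and let $x_l$ be bounded. By \eqref{lyap}, the measures $\mu_{\theta_l}$ and $M_l^{-1}\int_0^{M_l}P_{\theta_l,x_l}(X_t\in\cdot)\de t$ are tight. The semigroup is jointly continuous in $(\theta,x)$ by $\mathcal A_1$, so their limit points are invariant under $\theta$ and equal $\mu_\theta$. This proves continuity. It also shows that
$$\frac1M\int_0^ME_{\theta,x}\phi(X_t)\de t-\mu_\theta(\phi)\to0\qquad(M\to\infty),$$
uniformly in $\theta$, $\phi$ and $|x|\le R'$, for each $R'$.

Cut the sample into $N=\lfloor n/J\rfloor$ blocks of $J=\lceil M/\Delta\rceil$ steps, and a negligible remainder. Call a block bad if it starts outside $\{|x|\le R'\}$. With $g=e^{-M}+C/\mathcal V$, iterating \eqref{lyap} gives $E_\theta\prod_{l<N}g(X_{lJ\Delta})^{-1}\le C$. Now $g\le1+C$ everywhere, and $g\le e^{-M}+Ce^{-aR'^2}$ at the start of a bad block. So for all large $R'$ and $M$, the fraction of bad blocks exceeds $\eta/(8R)$ with probability at most $Ce^{-N}$.

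Fix $R'$, and then take $M$ so large that the average of $\phi$ over a good block has conditional mean at least $\mu_\theta(\phi)-\eta/4$. The discretization error here is $O(\sqrt\Delta)$ by \eqref{short}. Azuma's inequality for the $N$ bounded block averages finishes the proof.
\end{proof}

Let $\ell^A$ and $\ell^B$ be the first summands of $A_n(\theta,\theta',\rho)$ and $B_n(\theta,\theta',\delta)$. Put
\begin{align*}
U&=\langle[f]_\rho,f\rangle\ge|[f]_\rho|^2,\\
V&=\langle[F]_\delta,F\rangle\ge|[F]_\delta|^2=\min(|F|^2,\delta^2).
\end{align*}

\begin{lemma}\label{step}
There are $\delta_1,C_1>0$ such that, for $0<s\le1$, $0<\delta\le\delta_1$, and all $\theta,\theta',x$,
\begin{align}
\log E_{\theta,x}e^{s\ell^A}&\le-\frac{s\Delta}2\big\{U-s(1+\|F\|)|[f]_\rho|^2\big\}+C_\rho\Delta^{3/2}(1+|x|^2),\label{stepA}\\
\log E_{\theta,x}e^{s\ell^B}&\le-s(1-s-C_1\delta)V+C_1s\Delta(\delta^{-1}+\delta|x|^2).\label{stepB}
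\end{align}
Write $b=b(\alpha,x)$, $\Sigma=\Sigma(\beta,x)$ and $H=s\bar\Sigma^{-1/2}[F]_\delta\bar\Sigma^{-1/2}$. Under the law tilted by $e^{s\ell^B}$, the increment $Y=X_\Delta-x$ satisfies, uniformly on $\Delta|x|^2\le R$ for each $R$,
\begin{equation}\label{tilt}
\begin{gathered}
EY=\Delta(I-2\Sigma H)^{-1}b+O(\Delta),\qquad E|Y|^4=O(\Delta^2),\\
{\rm Cov}\,Y=\Delta(\Sigma^{-1}-2H)^{-1}+O(\Delta^{3/2}).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=Y/\sqrt\Delta$ and $Z_0=\sqrt\Delta\,b+\sigma(\beta,x)W_\Delta/\sqrt\Delta$. By \eqref{short} and $\mathcal A_1$,
\begin{equation}\label{euler}
Ee^{c|Z|^2}+Ee^{c|Z_0|^2}\le Ce^{C\Delta|x|^2},\qquad E|Z-Z_0|^2\le C_R\Delta\ \text{ if }\Delta|x|^2\le R .
\end{equation}

For the drift, $s\ell^A=G-s\Delta U/2$, where $G=g^\top(Y-\Delta b)$ and $g=s\bar\Sigma^{-1/2}[f]_\rho$. If $\Delta|x|^2\le1$, then $EG$, $EG^2-\Delta g^\top\Sigma g$ and $E|G|^3e^{|G|}$ are all $O(\Delta^{3/2})$. If $\Delta|x|^2>1$, then \eqref{short} gives $\log Ee^G\le C_\rho(\Delta|x|+\sqrt\Delta)\le 2C_\rho\Delta^{3/2}|x|^2$. Since $g^\top\Sigma g=s^2[f]_\rho^\top(I-F)[f]_\rho$, we obtain \eqref{stepA}.

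Next, $s\ell^B=Z^\top HZ-s\,\tr[F]_\delta$, with $|H|\le C\delta$. Let $\delta_1$ be small and $\Delta|x|^2\le R$. By \eqref{euler} and the mean value theorem, for each polynomial $\psi$,
$$\big|E\psi(Z)e^{Z^\top HZ}-E\psi(Z_0)e^{Z_0^\top HZ_0}\big|\le C_{R,\psi}\sqrt\Delta,$$
with an additional factor $|H|$ when $\psi=1$. Tilting the Gaussian vector $Z_0$ gives a Gaussian vector with mean $\sqrt\Delta(I-2\Sigma H)^{-1}b$ and covariance $(\Sigma^{-1}-2H)^{-1}$. This proves \eqref{tilt}. Also,
$$\log Ee^{Z_0^\top HZ_0}=-\tfrac12\log\det(I-2\Sigma H)+\Delta\,b^\top H(I-2\Sigma H)^{-1}b .$$
Hence, for $\Delta|x|^2\le1$,
$$\log Ee^{Z^\top HZ}\le\tr(\Sigma H)+(1+C|H|)\tr[(\Sigma H)^2]+C|H|(\sqrt\Delta+\Delta|x|^2).$$
This also holds for $\Delta|x|^2>1$, because \eqref{euler} and Jensen's inequality then bound the left side by $C|H|\Delta|x|^2$. To obtain \eqref{stepB}, substitute
\begin{gather*}
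\tr(\Sigma H)=s\,\tr[F]_\delta-sV,\qquad|H|\sqrt\Delta\le Cs(\delta V+\Delta/\delta),\\
\tr[(\Sigma H)^2]\le s^2(1+\|F\|)^2|[F]_\delta|^2\le s^2(1+3\delta)V.\qedhere
\end{gather*}
\end{proof}

From now on, a fixed $\delta>0$ always satisfies $\delta\le\delta_1$ and $C_1\delta\le\min(1/4,c_0)$.

\begin{lemma}\label{dev}
Fix $\rho,\delta,\eta,\epsilon>0$. Uniformly in $\theta,\theta'$:
\begin{itemize}
\item[(a)] $P_\theta\big(A_n>-T\{\frac12\mu_\theta(|[f]_\rho|^2)-\eta\}\big)\le e^{-cT}$;
\item[(b)] $P_\theta(B_n>-cn)\le e^{-cT}$ if $|\beta-\beta'|\ge\epsilon$;
\item[(c)] $E_\theta e^{A_n/4}\le e^{CT\sqrt\Delta}$ and $E_\theta e^{B_n/4}\le\exp(CT-\frac n{16}\inf_xV)$.
\end{itemize}
\end{lemma}

\begin{proof}
Iterating Lemma \ref{step} gives, for $s\le1/2$,
\begin{gather*}
E_\theta\exp\Big\{sA_n+\frac{s(1-2s)}2\Delta\sum_{i<n}|[f]_\rho|^2(X_{t_i})-C_\rho\sqrt\Delta\,S_n\Big\}\le1,\\
E_\theta\exp\Big\{\frac12B_n+\frac18\sum_{i<n}V(X_{t_i})-\frac{c_0}2S_n\Big\}\le e^{CT}.
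\end{gather*}
Taking $s=1/2$, the Cauchy--Schwarz inequality and \eqref{Sn} give (c).

By \eqref{Sn}, $S_n\le CT$ except with probability $e^{-T}$. By Markov's inequality, except with probability $e^{-cT}$ we therefore have
$$A_n\le-\frac{1-2s}2\Delta\sum_{i<n}|[f]_\rho|^2(X_{t_i})+sT+o(T),\qquad B_n\le-\frac14\sum_{i<n}V(X_{t_i})+CT .$$
The functions $|[f]_\rho|^2$ and $V$ are uniformly bounded and uniformly Lipschitz, so Lemma \ref{erg} applies. Taking $s$ small gives (a). For (b), note that $\mu_\theta(V)$ is continuous in $(\theta,\theta')$ and is positive when $\beta\ne\beta'$, by $\mathcal A_5$.
\end{proof}

The next two lemmas produce the intermediate speed. For $m\ge1$ and $s=s_n\in(0,1)$, let
$$\tau=\frac{s(1-s)}\Delta,\qquad r=\tau^{-1/(2m+2)},\qquad\Psi_n(s)=\frac T{r^2}=u_n^*\{s(1-s)\}^{1/(m+1)}.$$
If $\tau\to\infty$, then $r\to0$, $\Delta/r^2\le\tau^{-m/(m+1)}\to0$ and $T=o(\Psi_n(s))$.

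\begin{lemma}\label{upper}
Assume $\mathcal D_k(m)$, $m\ge1$, and fix $\vartheta\in(0,1)$. Let $\delta$ be small enough, depending only on $\vartheta$ and the constants in $\mathcal A_1$--$\mathcal A_4$. There is $\kappa>0$ such that, whenever $\tau\to\infty$,
$$E_\theta e^{s\vartheta^2B_n(\theta,\theta',\delta)}\le e^{-(\kappa-o(1))\Psi_n(s)}$$
uniformly over the pairs with one of $\theta,\theta'$ equal to $\theta_0$ and the other in $N_k^\beta$. If $m=1$ and $\Lambda_k<\infty$, one can take $\kappa=\vartheta^2\Lambda_k/\sqrt2$.
\end{lemma}

\begin{proof}
{\it Reduction to blocks.} Let $\epsilon=c_0(1-\vartheta)$ and $C_1\delta\le\min(1-\vartheta,\epsilon/2)$. By H\"older's inequality and \eqref{Sn},
$$E_\theta e^{s\vartheta^2B_n}\le e^{CT}\big(E_\theta e^{s\vartheta B_n-\epsilon S_n}\big)^\vartheta .$$
Let $\tilde X$ be the chain whose kernel is that of $(X_{t_i})$, tilted by $e^{s\vartheta\ell^B}$ and normalized. By \eqref{stepB} with $s\vartheta$ in place of $s$,
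$$E_\theta e^{s\vartheta B_n-\epsilon S_n}\le e^{CT}Ee^{-\mathcal E_n},\qquad\mathcal E_J=\Delta\sum_{i<J}\Big\{\vartheta^2\tau V(\tilde X_i)+\frac\epsilon2|\tilde X_i|^2\Big\}.$$
Fix $M>0$ and let $J=\lceil Mr^2/\Delta\rceil$. Let $\chi$ be the upper limit, as $\tau\to\infty$, of the supremum of $E_xe^{-\mathcal E_J}$ over $x$, over the pairs $(\theta,\theta')$, and over all $(s,\Delta)$ with the given $\tau$. The sample contains $\lfloor n/J\rfloor\sim\Psi_n(s)/M$ blocks. By the Markov property, the asserted bound holds for every finite $\kappa\le-\vartheta M^{-1}\log\chi$.

To bound $\chi$, take a sequence along which it is attained, with starting points $x_n$. We pass to subsequences freely.

{\it Distant starting points.} Suppose that $r|x_n|\to\infty$. If $\Delta|x_n|^2\to\infty$, the first term of $\mathcal E_J$ diverges. Otherwise \eqref{tilt} shows that, within distance $|x_n|/2$ of $x_n$, the steps have mean $O(\Delta|x_n|)$ and variance $O(\Delta)$. Since $J\Delta\to0$, Doob's inequality shows that the chain stays there for $J$ steps with probability tending to one. On that event $\mathcal E_J\ge\epsilon Mr^2|x_n|^2/8\to\infty$. In both cases $\chi=0$.

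{\it The remaining case.} Suppose that $r|x_n|$ is bounded. The coefficients and $H$ are uniformly Lipschitz in $x$. By \eqref{tilt}, (IP) applies with some $\mathsf b$ and with $\Gamma=\lim(\Sigma^{-1}-2H)^{-1}(x_n)$, which is positive definite. Taylor's formula gives
$$r^{-m}F(x_n+ry)=\mathcal P_n(y)+O(r|y|^{m+1}),$$
where $\mathcal P_n$ is a matrix polynomial with coefficients $r^{|\iota|-m}\partial^\iota F(x_n)/\iota!$, $|\iota|\le m$. By $\mathcal D_k(m)$ and Leibniz's rule, the norm $\varsigma_n$ of this family of coefficients is bounded away from zero. Moreover,
$$\Delta\tau V(x_n+ry)\ge\frac\Delta{r^2}\min\big\{|r^{-m}F(x_n+ry)|^2,\ \delta^2r^{-2m}\big\}.$$
So $\mathcal E_J$ dominates a Riemann sum over $[0,M]$ along the rescaled chain. For every nonzero polynomial $\mathcal P$, the integral $\int_0^M|\mathcal P(\mathsf bt+\Gamma^{1/2}W_t)|^2\de t$ is a.s.\ positive.

If $\varsigma_n\to\infty$, apply this to $\mathcal P=\lim\mathcal P_n/\varsigma_n$. It shows that $\mathcal E_J\to\infty$ in probability, so $\chi=0$. Otherwise $\mathcal P_n\to\mathcal P\ne0$, and
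\begin{equation}\label{chi}
\chi\le E\exp\Big\{-\vartheta^2\int_0^M|\mathcal P(\mathsf bt+\Gamma^{1/2}W_t)|^2\de t\Big\}<1 .
\end{equation}
This proves the first assertion.

{\it The constant.} Let $m=1$ in the situation of \eqref{chi}. Then $F(x_n)=O(r)$, so $H(x_n)\to0$ and $\Gamma=\lim\bar\Sigma(x_n)$. The linear part of the affine map $y\mapsto\mathcal P(\Gamma^{1/2}y)$ therefore has singular values $l_1,\dots,l_d$ with $\sum l_i\ge\Lambda_k$. By Anderson's inequality, removing the deterministic shift increases the expectation in \eqref{chi}. The Cameron--Martin formula $E\exp(-l^2\int_0^Mw_t^2\de t)=\cosh(\sqrt2\,lM)^{-1/2}$, for a scalar Brownian motion $w$, then gives
$$\chi\le2^{d/2}e^{-\vartheta\Lambda_kM/\sqrt2}.$$
Letting $M\to\infty$ completes the proof.
\end{proof}

Let $\mathsf p_0,\mathsf p_1$ be densities of the sample under $\theta_0,\theta_1$, and let $\mathcal H_n(s)=\int\mathsf p_0^s\mathsf p_1^{1-s}$.

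\begin{lemma}\label{lower}
Under \eqref{contact} there is $\kappa<\infty$ such that $\mathcal H_n(s)\ge e^{-(\kappa+o(1))\Psi_n(s)}$ whenever $\tau\to\infty$. If $m=1$ and $\mathcal D_k(1)$ holds, one can take $\kappa=\Lambda(\beta_1,x_*)/\sqrt2$.
\end{lemma}

\begin{proof}
An affine change of variables alters neither $|F|$ nor $\Lambda(\beta_1,x_*)$. So let $x_*=0$ and $\Sigma(\beta_0,0)=\Sigma(\beta_1,0)=I$. Choose $R_0$ such that both diffusion matrices have their eigenvalues in $[0.99,1.01]$ on $\{|x|\le R_0\}$.

{\it Transition densities.} For $l=0,1$, consider the localized diffusion with coefficients $b(\alpha_l,[x]_{R_0})$ and $\sigma(\beta_l,[x]_{R_0})$. These are bounded, Lipschitz and uniformly elliptic. Its transition density is therefore the parametrix series $\sum_{i\ge0}\tilde p\otimes\mathsf H^{\otimes i}$ (Konakov {\it et al.}, 2017, Proposition 1). Here $\otimes$ is space-time convolution, $\tilde p_t(x,y)$ is the driftless Gaussian kernel with covariance frozen at $y$, and $\mathsf H$ is the difference between the true and frozen generators applied to $\tilde p$.

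Let $g_t$ be the Gaussian kernel proportional to $e^{-0.49|y-x|^2/t}$. Direct differentiation gives $\tilde p_t\le Cg_t$ and $|\mathsf H_t|\le Ct^{-1/2}g_t$ for $t\le1$. By the semigroup property of $g$, the terms with $i\ge1$ sum to $O(\sqrt t\,g_t)$. Freezing at $x$ instead of $y$ changes $\tilde p_t$ by $O(\sqrt t\,g_t)$ as well.

Let $|x|\le R_0/2$ and let $\phi_l$ be the $N(0,\Sigma(\beta_l,x))$ density, so that
$$ce^{-0.51|z|^2}\le\phi_l(z)\le Ce^{-0.49|z|^2}.$$
We have shown that the localized density of $Z=(X_\Delta-x)/\sqrt\Delta$ is $\phi_l+O(\sqrt\Delta\,e^{-0.49|z|^2})$. Let $\phi_l(1+e_l)$ be the sub-density of $Z$ on the event that the process does not leave $\{|x|\le R_0\}$ before time $\Delta$. It is the same for the original and the localized process. It differs from the localized density by a function $k_l$ with $0\le k_l\le Ce^{-0.49|z|^2}$ and, by \eqref{short}, $\int k_l\le C\Delta^2$. Since
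$$\int e^{-0.4|z|^2}(k_l/\phi_l)^2\le C\int k_l^{1/2}e^{-0.1|z|^2}\le C\Delta,$$
we conclude that
\begin{equation}\label{el}
\int e^{-0.4|z|^2}e_l^2\le C\Delta,\qquad\Big|\int\phi_le_l\Big|\le C\Delta .
\end{equation}

{\it One step.} Put $\phi=\phi_0^s\phi_1^{1-s}$ and $\psi=(1+e_0)^s(1+e_1)^{1-s}$. Uniformly in $s$,
\begin{gather*}
|\psi-1|\le|e_0|+|e_1|,\qquad|\psi-1-se_0-(1-s)e_1|\le C(e_0^2+e_1^2),\\
|\phi-\phi_0|\le C(1-s)|F|e^{-0.4|z|^2},\qquad|\phi-\phi_1|\le Cs|F|e^{-0.4|z|^2}.
\end{gather*}
With \eqref{el}, these inequalities give
$$\int\phi\psi=\int\phi+O\big(s(1-s)|F|\sqrt\Delta+\Delta\big),\qquad\int(1+|z|^4)\phi|\psi-1|=O(\sqrt\Delta).$$
A Gaussian integration gives
\begin{align*}
-2\log\int\phi={}&\log\det\{(1-s)(I-F)+s(I+F)\}\\
&-(1-s)\log\det(I-F)-s\log\det(I+F)\\
={}&2s(1-s)|F|^2(1+O(|F|)),
\end{align*}
where $F$ refers to the pair $(\theta_0,\theta_1)$. Recall that $s(1-s)=\Delta r^{-2m-2}$. Hence, uniformly on $|x|\le Rr$ for each $R$,
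$$-\log\int\phi\psi\le\frac\Delta{r^2}\{\mathcal Q(x/r)+o(1)\}.$$
Here $\mathcal Q(y)=C|y|^{2m}$ in general, and $\mathcal Q(y)=|DF(0)[y]|^2$ in the setting of the last assertion of the lemma. The normalized kernel $\phi\psi/\int\phi\psi$, extended arbitrarily to $|x|>R_0/2$, satisfies (IP) with $\mathsf b=0$ and $\Gamma=I$.

{\it Blocks.} Iterate the unnormalized kernel $J=\lceil Mr^2/\Delta\rceil$ times from a point with $|x|\le r$. Keep only the paths that stay in $\{|x|<Rr\}$ and end in $\{|x|<r\}$. Apply (IP) and the portmanteau theorem along any sequence with $x/r$ convergent, and then let $R\to\infty$. This shows that the mass sent by one block into $\{|x|<r\}$ is at least $\chi_M-o(1)$, uniformly in $|x|\le r$, where
$$\chi_M=\inf_{|y|\le1}E\Big[e^{-\int_0^M\mathcal Q(y+W_t)\de t};\ |y+W_M|<1\Big]>0 .$$
The initial law contributes $\int_{|x|\le r}\nu_{\theta_0}^s\nu_{\theta_1}^{1-s}\ge cr^d$. The kernels have mass at most one, so completing the last block can only decrease the total mass. Therefore
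$$\mathcal H_n(s)\ge cr^d(\chi_M-o(1))^{\lceil n/J\rceil}.$$
Since $\log(1/r)=o(\Psi_n(s))$, this is the claim with $\kappa=-M^{-1}\log\chi_M$.

For the constant, rotate coordinates so that $\mathcal Q(y)=\sum l_i^2y_i^2$, where $\sum l_i=\Lambda(\beta_1,x_*)$. By Mehler's formula, the Feynman--Kac kernel of the $i$-th coordinate is
$$\Big(\frac\omega{2\pi\sinh\omega M}\Big)^{1/2}\exp\Big\{-\frac{\omega\{(y^2+y'^2)\cosh\omega M-2yy'\}}{2\sinh\omega M}\Big\},\qquad\omega=\sqrt2\,l_i,$$
read as the heat kernel if $\omega=0$. Hence $\chi_M\ge cM^{-d/2}e^{-M\Lambda(\beta_1,x_*)/\sqrt2}$ for $M\ge1$. Let $M\to\infty$.
\end{proof}

We finally record how $s$ will be chosen. Write $s=1/(1+z)$. Then
$$\Psi_n(s)=s\,u_n^*h(z),\qquad h(z)=z^{1/(m+1)}(1+z)^{(m-1)/(m+1)}.$$
Put $z_n=v_n/u_n$. From \eqref{speeds}, $v_n=u_n^*\max\{z_n^{1/(m+1)},z_n^{m/(m+1)}\}$, so $v_n\le u_n^*h(z_n)\le2v_n$. Consequently
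\begin{equation}\label{h}
\begin{aligned}
u_n^*h(\zeta z_n)&\ge\zeta^{m/(m+1)}v_n&&(0<\zeta\le1),\\
u_n^*h(\zeta z_n)&\le2\zeta^{m/(m+1)}v_n&&(\zeta\ge1).
\end{aligned}
\end{equation}
Both $u_n$ and $v_n$ lie strictly between $T$ and $n$ in order of magnitude, so $\min(z_n,1/z_n)/\Delta\to\infty$. Thus $\tau\to\infty$ whenever $z$ is a fixed multiple of $z_n$.

\subsection{Proofs of the main results}

\begin{lemma}\label{lasso}
Let $w_j$ be the weight of the $j$-th coordinate of $\theta$ in \eqref{obj}. If $w_j\ge e^{-2}n^3$, then $\hat\theta_{n,j}=0$. In all cases, $P(\hat\theta_{n,j}=0\mid X)\le1\wedge w_j$.
\end{lemma}

\begin{proof}
Up to a constant, the smooth part of $\mathcal F$ is $|G_n^{1/2}(\theta-\check\theta)|^2$, with $\check\theta=\tilde\theta_n+G_n^{-1}\xi/2$ bounded. From $\mathcal F(\hat\theta_n)\le\mathcal F(0)$ we get $|G_n^{1/2}(\hat\theta_n-\check\theta)|\le Cn$. The gradient of the smooth part at $\hat\theta_n$ is therefore $O(n^2)$. If $\hat\theta_{n,j}\ne0$, its $j$-th component has modulus $w_j$. This proves the first claim.

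The minimizer $\theta^{(j)}$ of $\mathcal F$ on $\{\theta_j=0\}$ does not depend on $\xi_j$. If $\hat\theta_{n,j}=0$, then $\hat\theta_n=\theta^{(j)}$, and so $|2[G_n(\theta^{(j)}-\tilde\theta_n)]_j-\xi_j|\le w_j$. Given $X$ and the other components of $\xi$, this has probability at most $w_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $u$ be $a_n$ or $u_n$. On $\Omega_n$, the statistic $L_n$ is bounded by $Cn^5$ and is Lipschitz in $(\theta,\pi)$ with constant $Cn^5$. This follows from $\mathcal A_1$, $\mathcal A_2$, the bound $\Delta^{-1}\le n$, and the fact that $[v]_\rho$ is 1-Lipschitz in each of $v$ and $\rho$. By \eqref{Sn}, $Q_n$ is bounded by $Cn^5$ too. The weights are then continuous functions of the sample.

Partition $\Pi_n$ into $O(n^{6(p+q+2)+1})$ cells of diameter at most $n^{-6}$. On $\Omega_n$, the oscillation of $L_n(\theta_0,\cdot)$ on a cell is at most 1. In each cell choose a point where $Q_n(\theta_0,\cdot\,;u)$ is within 1 of its infimum over the cell. If $\Omega_n$ occurs and $L_n\le Q_n$ at all chosen points, then $D_n(\theta_0;u)\le2$. The union bound gives
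$$P_{\theta_0}(D_n(\theta_0;u)>2)\le Cn^{1-(p+q+2)}e^{-u}+e^{-cn^2}\le e^{-u}.$$
When $D_n(\theta_0;u)\le2$, the corresponding null coordinates of $\theta_0$ have weights at least $e^{-2}n^3$. Apply Lemma \ref{lasso}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemma \ref{lasso} it suffices to bound $E_{\theta_0}(1\wedge w_j)$. Let $N\subset\Theta$ and $\pi\in\Pi_n$. Partition $N$ into $n^C$ cells of diameter at most $n^{-6}$, and choose in each a point where $Q_n(\cdot,\pi;u)$ is within 1 of its supremum. Arguing as above,
\begin{equation}\label{red}
E_{\theta_0}\big(1\wedge n^3e^{-\inf_ND_n(\cdot;u)}\big)\le n^C\sup_{\theta\in N}E_{\theta_0}\big(1\wedge e^{Q_n(\theta,\pi;u)-L_n(\theta,\pi)}\big)+e^{-cn^2}.
\end{equation}
The factor $n^C=e^{o(T)}$ is negligible in all cases.

(i) The function $\mu_\theta(|[f]_\rho|^2)$, for the pair $(\theta,\theta_0)$, is continuous in $\theta$ and positive on $N_j^\alpha$. This gives $K_j>0$. As $\rho\uparrow\infty$ it increases to $2K(\alpha)$ when $\beta=\beta_0$. Fix $\eta\in(0,1)$. By compactness there is $\rho$ such that, for all small $\epsilon$,
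$$\tfrac12\mu_\theta(|[f]_\rho|^2)\ge K_j-\eta\quad\text{on }N'=N_j^\alpha\cap\{|\beta-\beta_0|\le\epsilon\}.$$
Take $\pi=(\theta_0,\rho,0)$. Since $a_n+\log n=o(T)$, Lemma \ref{dev}(a) gives $Q_n\le-T(K_j-2\eta)$ on $N'$.

On $N'$ we have $\|F\|\le C\epsilon(1+|x|)$. So \eqref{stepA} with $s=1$ gives $E_{\theta_0}e^{A_n(\theta_0,\theta,\rho)-\epsilon'S_n}\le1$, with $\epsilon'=C\rho^2\epsilon+o(1)$. For small $\epsilon$, H\"older's inequality and \eqref{Sn} yield $E_{\theta_0}e^{(1-\eta)A_n(\theta_0,\theta,\rho)}\le e^{\eta T}$. Now use $1\wedge e^y\le e^{(1-\eta)y}$ and antisymmetry. The supremum in \eqref{red} over $N'$ is at most
$$\exp\{-(1-\eta)(K_j-2\eta)T+\eta T\}.$$

On $N_j^\alpha\setminus N'$ take $\pi=(\theta_0,0,\delta)$. Lemma \ref{dev}(b) gives $Q_n\le-cn$. By Lemma \ref{dev}(c), the supremum in \eqref{red} is at most $e^{-cn/4+CT}$. Add the two contributions and let $\eta\to0$.

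(ii) Take $N=N_k^\beta$ and $\pi=(\theta_0,0,\delta)$, and put $u_n'=u_n+7(p+q+2)\log n\sim u_n$. By Markov's inequality, for every $y>0$,
\begin{equation}\label{markov}
yQ_n(\theta,\pi;u_n)\le u_n'+\log E_\theta e^{yB_n(\theta,\theta_0,\delta)}.
\end{equation}
With $y=1/4$, Lemma \ref{dev}(c) gives $Q_n\le o(n)$. By Lemma \ref{dev}(b) applied to $(\theta_0,\theta)$, we have $L_n(\theta,\pi)\ge cn$ except with $P_{\theta_0}$-probability $e^{-cT}$. This proves the first bound. Under $\mathcal D_k(0)$ we have $\inf V>0$, and Lemma \ref{dev}(c) gives $E_{\theta_0}e^{(Q_n-L_n)/4}\le e^{-cn}$.

Now assume $\mathcal D_k(m)$ with $m\ge1$, and let $s=1/(1+z)$ with $z$ a fixed multiple of $z_n$. By \eqref{markov} and Lemma \ref{upper},
$$s\vartheta^2Q_n\le u_n'-(\kappa-o(1))\Psi_n(s).$$
Apply Lemma \ref{upper} again, to the pair $(\theta_0,\theta)$ with $1-s$ in place of $s$. Since $\Psi_n(1-s)=\Psi_n(s)$,
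\begin{equation}\label{trade}
\begin{aligned}
E_{\theta_0}\big(1\wedge e^{Q_n-L_n}\big)&\le e^{(1-s)\vartheta^2Q_n}E_{\theta_0}e^{(1-s)\vartheta^2B_n(\theta_0,\theta,\delta)}\\
&\le\exp\{zu_n'-(\kappa-o(1))u_n^*h(z)\}.
\end{aligned}
\end{equation}
For $z=\zeta z_n$ with $\zeta\le1$, \eqref{h} bounds the exponent by $\{\zeta-\kappa\zeta^{m/(m+1)}+o(1)\}v_n$. This is at most $-cv_n$ for small $\zeta$.

(iii) Here $h(z)=\sqrt z$ and $(u_n^*)^2=nT$. Take $\kappa=\vartheta^2\Lambda_k/\sqrt2$ and $\sqrt z=\kappa u_n^*/(2u_n)$ in \eqref{trade}. The exponent is $-(1-o(1))\vartheta^4\Lambda_k^2nT/(8u_n)$. The estimator does not depend on $\vartheta$, so we may let $\vartheta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
The selection statements follow from Theorems \ref{th1} and \ref{th2}. The last proof also shows that $w_j\stackrel{p}{\to}0$ for $j\in\mathcal S$. By $\mathcal B_1$, $G_n=\ddot{\mathbb H}_n(\tilde\theta_n)$ with probability tending to one. On $\{\supp\hat\theta_n=\mathcal S\}$, the first-order conditions read
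$$(G_n)_{\mathcal{SS}}(\hat\theta_n-\theta_0)_{\mathcal S}=[G_n(\tilde\theta_n-\theta_0)]_{\mathcal S}+O_p(1).$$
Multiplying by $\varphi(n)_{\mathcal{SS}}^{1/2}$ and using $\mathcal B_1$ and $\mathcal B_2$, we get
$$(\mathcal I_{\mathcal{SS}}+o_p(1))\big[\varphi(n)^{-1/2}(\hat\theta_n-\theta_0)\big]_{\mathcal S}=\big[\mathcal I\varphi(n)^{-1/2}(\tilde\theta_n-\theta_0)\big]_{\mathcal S}+o_p(1).$$
The right side converges in law to $N(0,\mathcal I_{\mathcal{SS}})$, which gives \eqref{oracle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Adjoining an independent randomization to the sample changes neither likelihood ratios nor $\mathcal H_n$.

(i) Let $\theta=(\alpha,\beta_0)$. By Girsanov's theorem and $\mathcal A_4$, the laws of $(X_t)_{t\le T}$ under $\theta$ and $\theta_0$ are equivalent. By the ergodic theorem, $R_n=\log(\de P_\theta/\de P_{\theta_0})$ satisfies $R_n/T\to K(\alpha)$ in $P_\theta$-probability. So if $P_\theta(\mathsf E_n)\to1$, then for every $\eta>0$,
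$$P_{\theta_0}(\mathsf E_n)\ge e^{-T(K(\alpha)+\eta)}P_\theta\big(\mathsf E_n,\ R_n\le T(K(\alpha)+\eta)\big)\ge\tfrac12e^{-T(K(\alpha)+\eta)}.$$
For the first claim take $\mathsf E_n=\{\bar\alpha_{n,j}=0\}$ and any $\alpha$ with $\alpha_j=0$. For the second take the complementary event, and obtain $\alpha$ by adding a small $\epsilon$ to $\alpha_{0j}$. Then $K(\alpha)\le C\epsilon^2$ by $\mathcal A_1$ and \eqref{lyap}.

(ii) Let $\mathsf E=\{\bar\beta_{n,k}=0\}$. By H\"older's inequality,
$$\mathcal H_n(s)\le P_{\theta_0}(\mathsf E)^s+P_{\theta_1}(\mathsf E^c)^{1-s}.$$
Taking $s=1/2$ and using Lemma \ref{lower} proves the first claim.

For the second, take $z=\zeta z_n$ with $\zeta\ge1$. Then $P_{\theta_1}(\mathsf E^c)^{1-s}\le e^{-s\zeta v_n}$. On the other hand, Lemma \ref{lower} and \eqref{h} give $\mathcal H_n(s)\ge\exp(-Cs\zeta^{m/(m+1)}v_n)$, with $C$ independent of $\zeta$. Since $sv_n=u_nv_n/(u_n+v_n)\to\infty$, a large fixed $\zeta$ gives $P_{\theta_0}(\mathsf E)^s\ge\frac12\mathcal H_n(s)\ge e^{-Csv_n}$.

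(iii) Let $\kappa=\Lambda_k/\sqrt2$ and $B=\vartheta^2B_n(\theta_1,\theta_0,\delta)$. By H\"older's inequality,
$$\mathcal H_n(s)\le\big(E_{\theta_0}e^{-(1-s)B}\big)^s\big(E_{\theta_1}e^{sB}\big)^{1-s}.$$
Write $s=1/(1+y^2)$. Lemma \ref{upper} with $\vartheta\to1$ and Lemma \ref{lower} show that, whenever $\tau\to\infty$,
\begin{equation}\label{exact}
-\log\mathcal H_n(s)\sim\kappa u_n^*sy=\kappa u_n^*(1-s)/y .
\end{equation}
Fix $\zeta>1$ and take $y=\zeta\kappa u_n^*/(2u_n)$. Let $s_+>s>s_-$ correspond to $y/\zeta$, $y$ and $\zeta y$. We have $1-s/s_+=sy^2(1-\zeta^{-2})$. By H\"older's inequality and \eqref{exact},
\begin{align*}
\int_{\mathsf E^c}\mathsf p_0^s\mathsf p_1^{1-s}&\le P_{\theta_1}(\mathsf E^c)^{1-s/s_+}\mathcal H_n(s_+)^{s/s_+}\\
&\le\exp\Big\{-\kappa u_n^*sy\Big(\frac{\zeta+\zeta^{-1}}2-o(1)\Big)\Big\}=o(\mathcal H_n(s)).
\end{align*}
Put $\omega=(s-s_-)/(1-s_-)=(1-s)y^{-2}(1-\zeta^{-2})$. Applying H\"older's inequality on $\mathsf E$,
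$$\tfrac12\mathcal H_n(s)\le\int_{\mathsf E}\mathsf p_0^s\mathsf p_1^{1-s}\le P_{\theta_0}(\mathsf E)^\omega\,\mathcal H_n(s_-)^{(1-s)/(1-s_-)}.$$
By \eqref{exact} again,
$$-\log P_{\theta_0}(\mathsf E)\le(1+o(1))\,\kappa u_n^*y\,\frac{1-\zeta^{-1}}{1-\zeta^{-2}}=(1+o(1))\frac{\kappa^2nT}{2u_n}\,\frac{\zeta^2}{1+\zeta}.$$
Letting $\zeta\downarrow1$ gives $\kappa^2nT/(4u_n)=\Lambda_k^2nT/(8u_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Use the partitions from the proofs of Theorems \ref{th1} and \ref{th2}, now with constant critical values. By Lemma \ref{dev}(c), the weight of a null coordinate falls below $e^{-2}n^3$ with probability at most
$$n^Ce^{-2a_n+CT\sqrt\Delta}+e^{-cn^2}\qquad\text{or}\qquad n^Ce^{-2u_n+CT}+e^{-cn^2},$$
for the drift and the diffusion coefficient respectively. This gives Theorem \ref{th1}.

For non-null coordinates, the analogue of \eqref{red} leaves us to bound
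$$E_{\theta_0}\big(1\wedge e^{2a_n+A_n(\theta_0,\theta,1)/4}\big)\qquad\text{and}\qquad E_{\theta_0}\big(1\wedge e^{2u_n+B_n(\theta_0,\theta,\delta)/4}\big)$$
uniformly over $N_j^\alpha$ and $N_k^\beta$. Both are at most $e^{-cT}$, by Lemma \ref{dev}(a),(b) and compactness. Under $\mathcal D_k(0)$ the second is at most $e^{-cn}$, by Lemma \ref{dev}(c).

Finally, assume $\mathcal D_k(m)$ and $u_n\ge u_n^*$, so that $z_n\le1$ and $v_n=u_n^*z_n^{1/(m+1)}$. Apply Lemma \ref{upper} with $\vartheta=1/2$ and $s=\zeta z_n$, $\zeta\le1/2$. The second expectation is at most
$$e^{2su_n-(\kappa-o(1))\Psi_n(s)}\le\exp\big\{\big(2\zeta-\kappa(\zeta/2)^{1/(m+1)}+o(1)\big)v_n\big\},$$
which is at most $e^{-cv_n}$ for small $\zeta$. The proof of Theorem \ref{th3} is unchanged.
\end{proof}

\end{document}
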